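\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\begin{document}

\title{A Short Proof of the AWMP-Regularity Theorem\\ for Mixed Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic weak maximum principle (AWMP) is a sequential optimality condition for control problems with mixed constraints. Moreira and de Oliveira introduced a constraint qualification, AWMP-regularity, under which it implies the classical weak maximum principle, and showed that for smooth data no weaker condition has this property. We give short, direct proofs of both statements. The first takes a single weak limit in a Hilbert space and treats the nonsmooth adjoint inclusion as a scalar inequality. It needs no generalized Jacobians, no Dunford--Pettis theorem and no compactness theorem for trajectories. The second uses one fixed linear cost and affine dynamics of rank at most one.
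\end{abstract}

\section{Introduction}

In nonlinear programming, every local minimizer satisfies the approximate KKT (AKKT) conditions of Andreani et al.~\cite{AHM}, although it may fail the KKT conditions. The weakest assumption on the constraints that closes this gap is the cone continuity property~\cite{AMRS}. It was extended to Banach spaces by B\"orgens et al.~\cite{BKMW}, to nonsmooth problems by Mehlitz~\cite{Meh}, and to continuous-time programming by Moreira et al.~\cite{MMO}.

For optimal control, Moreira and de Oliveira~\cite{MO24} obtained a sequential condition, the Asymptotic Weak Maximum Principle (AWMP), for the problem
\begin{equation}\tag{P}
\begin{array}{ll}
\text{minimize} & \ell(x(t_0),x(t_1))\\
\text{over} & (x,u)\in W^{1,1}([t_0,t_1];\R^n)\times L^1([t_0,t_1];\R^m)\ \text{with}\\
& \dot x(t)=f(t,x(t),u(t))\ \text{a.e.},\\
& b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le 0,\quad u(t)\in U(t)\ \text{a.e.},\\
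& (x(t_0),x(t_1))\in C,
\end{array}
\end{equation}
where $b$ and $g$ take values in $\R^{m_b}$ and $\R^{m_g}$. The classical necessary conditions for (P) require a constraint qualification, such as those of Clarke and de Pinho~\cite{CdP} or Li and Ye~\cite{LY}. In~\cite{MO26}, Moreira and de Oliveira introduced one adapted to AWMP, called AWMP-regularity. Their main result is that, under this condition and certain integrable bounds, AWMP implies the classical weak maximum principle \cite[Theorems 3.6 and 3.7]{MO26}, and that the condition is the weakest possible for smooth data \cite[Theorem 3.9]{MO26}.

The goal of this work is a simpler proof of these theorems. The only earlier proof known to us is that of~\cite{MO26}. There, two lemmas translate the two principles into intersection properties of auxiliary sets. They use generalized Jacobians, three applications of the Dunford--Pettis theorem, and a modification, not written out, of the proof of the trajectory compactness theorem \cite[Theorem 3.1.7]{Cl}. We keep the general plan of bounding the adjoint arcs and passing to a limit, but need none of these tools. Once the constraint term is subtracted, the adjoint inclusion is one scalar inequality. This inequality supplies the bound needed for a single extraction in a Hilbert space, and it survives the extraction because weak limits preserve order. Moreover, the endpoint part of AWMP-regularity holds automatically, so minimality can be tested with one fixed cost.

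The individual devices are known. Weighting by an integrable majorant is folklore, and a similar rescaling occurs in \cite[Theorem 4.2]{MO26}. Testing a convex inclusion in countably many directions goes back at least to the proof of \cite[Theorem 3.1.7]{Cl}. The pointwise bound on weak limits that we prove and use is classical; see Papageorgiou~\cite{Pap} for vector-valued versions. The use of linear test data to prove minimality comes from \cite{AMRS,BKMW,MO26}.

Section~\ref{sec:prel} fixes the notation and hypotheses. Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $L^p_l$ and $W^{1,1}_n$ for the usual spaces of vector functions on $[t_0,t_1]$, $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $\rightharpoonup$ for weak convergence in $L^1$. We abbreviate
\[
z=(x,u),\qquad y=(x(t_0),x(t_1)),
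\]
and likewise with bars or superscripts. The notation $z^k\to\bar z$ means that $x^k\to\bar x$ uniformly and $u^k\to\bar u$ in $L^1_m$. Put $g_j^-=\max\{-g_j,0\}$ and
\[
\mathcal H(t,z,p,q,r)=p\cdot f(t,z)+q\cdot b(t,z)+r\cdot g(t,z).
\]

The limiting normal cone to $S$ is denoted by $\N_S$ and is empty outside $S$. The limiting subdifferential is denoted by $\partial$. For closed sets and locally Lipschitz functions, both have closed graphs. If $F$ is $L$-Lipschitz near $z$, then
\begin{equation}\label{eq:clarke}
w\in\co\partial F(z)\iff w\cdot d\le F^\circ(z;d)\ \text{ for all } d,
\end{equation}
where
\[
F^\circ(z;d)=\limsup_{z'\to z,\ s\downarrow0}\frac{F(z'+sd)-F(z')}{s}.
\]
These textbook facts \cite[Chapter 4]{Vin} are all that we take from nonsmooth analysis. Directly from its definition, $F^\circ(z;d)$ is at most $L|d|$, continuous in $d$, upper semicontinuous in $z$ and subadditive in $F$. Adding a $C^1$ function $G$ to $F$ adds $\nabla G(z)\cdot d$ to it.

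Fix $\bar z\in W^{1,1}_n\times L^1_m$ and $\delta>0$. Set $\Omega_\delta(t)=\bar z(t)+\delta B$ and $U_\delta(t)=U(t)\cap(\bar u(t)+\delta B)$. The hypotheses of~\cite{MO26} are as follows, with conditions at time $t$ required for almost every $t$.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $f$ is measurable in $t$, and $f(t,\cdot)$ is $k_f(t)$-Lipschitz on $\Omega_\delta(t)$, with $k_f$ integrable.
\item $U$ has a Borel graph, and $U_\delta(t)$ is closed and convex.
\item $C$ is closed, and $\ell$ is Lipschitz near $\bar y$.
\item $b$ and $g$ are measurable in $t$.
\item $(b,g)(t,\cdot)$ is $C^1$ on $\Omega_\delta(t)$, with a Lipschitz constant integrable in $t$.
\item $(f,b,g)(\cdot,\bar z(\cdot))$ is integrable, and $\bar u\in L^\infty_m$.
\item On the set of $z\in W^{1,1}_n\times L^2_m$ with $z(t)\in\Omega_\delta(t)$ a.e., the map $z\mapsto\int_{t_0}^{\cdot}f(s,z(s))\dif s$ is completely continuous into $L^\infty_n$, and
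\[
z\mapsto\int_{t_0}^{t_1}\Big(|b(t,z(t))|^2+\sum_j\max\{g_j(t,z(t)),0\}^2\Big)\dif t
\]
is weakly sequentially lower semicontinuous.
\end{enumerate}

\begin{definition}[Classical Weak Maximum Principle]
A feasible process $\bar z$ is an \emph{extremal with multipliers} $(\lambda,p)\in[0,\infty)\times W^{1,1}_n$ if $\lambda+\|p\|_\infty\ne0$ and there are integrable $q,r,\zeta$ such that
\begin{align}
&(-\dot p,\zeta)\in\co\partial_z\mathcal H(t,\bar z,p,q,r)\ \text{a.e.},\label{eq:adj}\\
&\zeta\in\co\N_{U(t)}(\bar u),\quad r\le0,\quad r\cdot g(t,\bar z)=0\ \text{a.e.},\label{eq:sign}\\
&(p(t_0),-p(t_1))\in\lambda\partial\ell(\bar y)+\N_C(\bar y).\label{eq:trans}
\end{align}
\end{definition}

\begin{definition}[Asymptotic Extremal]\label{def:awmp}
A feasible process $\bar z$ is an \emph{asymptotic extremal} if there are $z^k\in W^{1,1}_n\times L^1_m$ with $z^k\to\bar z$, numbers $\lambda_k\ge0$, arcs $p^k\in W^{1,1}_n$ and integrable $q^k,r^k,\zeta^k$ such that
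\begin{enumerate}[label=(\roman*)]
\item $\lambda_k+\|p^k\|_\infty=1$;
\item $(-\dot p^k,\zeta^k)-(\varepsilon^k,\eta^k)\in\co\partial_z\mathcal H(t,z^k,p^k,q^k,r^k)$ a.e.;
\item $\zeta^k\in\N_{U_\delta(t)}(u^k)$ a.e.;
\item $r^k_j\le0$ and $r^k_j\,g_j^-(t,z^k)=\theta^k_j$ a.e., for each $j$;
\item $(p^k(t_0),-p^k(t_1))-(\vartheta^k,\nu^k)\in\lambda_k\partial\ell(y^k)+\N_C(y^k)$.
\end{enumerate}
Here $\varepsilon^k,\eta^k,\theta^k$ are integrable, $(\varepsilon^k,\eta^k)\rightharpoonup0$, $\theta^k\to0$ a.e., and $(\vartheta^k,\nu^k)\to0$ in $\R^{2n}$. These data form an \emph{AWMP sequence}.
\end{definition}

Two further hypotheses of~\cite{MO26} concern this sequence. They ask for integrable functions $c_\varepsilon,c_\eta,c_\varphi$ such that, for all $k$ and almost everywhere,
\begin{enumerate}[label=(H\arabic*),start=8,leftmargin=*]
\item $|\varepsilon^k|\le c_\varepsilon$ and $|\eta^k|\le c_\eta$;
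\item $\big|\sum_iq_i^k\nabla_xb_i(t,z^k)+\sum_jr_j^k\nabla_xg_j(t,z^k)\big|\le c_\varphi$.
\end{enumerate}

We adopt three conventions that are tacit in the proofs of~\cite{MO26}. The same $\delta$ is used throughout; $z^k(t)\in\Omega_\delta(t)$ a.e.; and the Lipschitz bound in (H1) and the smoothness in (H5) hold on a neighbourhood of $z^k(t)$. The first two are only conveniences (Remark~\ref{rem:radius}). The third is automatic at interior points of $\Omega_\delta(t)$. It is used in \cite[Lemma 3.4]{MO26} to bound the generalized Jacobian of $f$ by $k_f$, and it cannot be omitted (Example~\ref{ex:boundary}).

The next result, from the authors' earlier work, plays no part in the proofs of Theorems~\ref{thm:main} and~\ref{thm:weakest}. As in~\cite{MO26}, it only supplies an AWMP sequence at a \emph{weak local minimizer}, that is, a process that is optimal among the feasible processes uniformly close to it.

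\begin{theorem}[{\cite[Theorem 3.3]{MO24}, as restated in \cite[Theorem 2.4]{MO26}}]\label{thm:awmp}
Under (H1)--(H7), a weak local minimizer of (P) is an asymptotic extremal.
\end{theorem}

\section{A Short Proof of the AWMP-Regularity Theorem}\label{sec:main}

We first recall the constraint qualification.

\begin{definition}
For $z\in W^{1,1}_n\times L^1_m$ with $z(t)\in\Omega_\delta(t)$ a.e., let $\K_\delta(z,\theta)$ be the set of functions $h=(\varphi,\psi)\in L^1_n\times L^1_m$ of the form
\begin{equation}\label{eq:h}
h=\sum_iq_i\nabla_zb_i(t,z)+\sum_jr_j\nabla_zg_j(t,z)-(0,\zeta),
\end{equation}
where $q,r,\zeta$ are integrable and, almost everywhere,
\begin{equation}\label{eq:side}
\zeta\in\N_{U_\delta(t)}(u),\qquad r_j\le0,\qquad r_j\,g_j^-(t,z)=\theta_j\quad(j=1,\dots,m_g).
\end{equation}
\end{definition}

\begin{definition}[AWMP-Regularity]\label{def:reg}
The pair $\bar z$ is \emph{AWMP-regular} if $h\in\K_\delta(\bar z,0)$ whenever
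\begin{equation}\label{eq:reg}
z^k\to\bar z,\quad y^k\in C,\quad\theta^k\to0\ \text{a.e.},\quad h^k\in\K_\delta(z^k,\theta^k),\quad h^k\rightharpoonup h,
\end{equation}
and the components $\psi^k$ of $h^k$ have a common integrable majorant $k_\psi$.
\end{definition}

This is \cite[Definition 3.5]{MO26}, which is phrased for the product $\K_\delta(z,\theta)\times\N_C(y)$. Since $\N_C$ has a closed graph and contains $0$ at each point of $C$, the second factor contributes only the requirement $y^k\in C$. The function $k_\psi$ is left unspecified in that definition, and our proofs do not depend on how it is interpreted. Theorem~\ref{thm:main} uses only $k_\psi=k_f+c_\eta$, the choice made in \cite[Lemma 3.4]{MO26}. The proof of Theorem~\ref{thm:weakest} needs no majorant, and any majorant of the $\psi^k$ also bounds their weak limit.

Suppose that $\bar u\in U(t)$ and $g(t,\bar z)\le0$ a.e. Then \eqref{eq:side} at $(z,\theta)=(\bar z,0)$ is the same as \eqref{eq:sign}. Indeed, $U(t)$ coincides near $\bar u(t)$ with the convex set $U_\delta(t)$, and $r\le0$ makes every term of $r\cdot g(t,\bar z)$ nonnegative.

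\begin{theorem}[{\cite[Theorem 3.6]{MO26}}]\label{thm:main}
Let $\bar z$ be an asymptotic extremal of (P), and assume (H1)--(H5), (H8) and (H9). If $\bar z$ is AWMP-regular, then it is an extremal.
\end{theorem}

\begin{proof}
\emph{The inequality.} Form $h^k=(\varphi^k,\psi^k)$ from $(z^k,q^k,r^k,\zeta^k)$ by \eqref{eq:h}, and define the measurable function $w^k$ by
\begin{equation}\label{eq:split}
(-\dot p^k,0)=w^k+h^k+(\varepsilon^k,\eta^k).
\end{equation}
Since $b$ and $g$ are $C^1$ in $z$, condition (ii) says, by \eqref{eq:clarke}, that for almost every $t$
\begin{equation}\label{eq:ineq}
w^k(t)\cdot d\le\big(p^k(t)\cdot f(t,\cdot)\big)^\circ(z^k(t);d)\quad\text{for all }d\in\R^{n+m}.
\end{equation}
As $|p^k|\le1$, this gives $|w^k|\le k_f$. Then \eqref{eq:split}, (H8) and (H9) give
\[
|\dot p^k|\le\rho:=1+k_f+c_\varphi+c_\varepsilon,\qquad|\psi^k|\le k_f+c_\eta.
\]
In particular $h^k$ is integrable, so $h^k\in\K_\delta(z^k,\theta^k)$ by (iii) and (iv). By (v), $y^k\in C$ and there are $a^k\in\partial\ell(y^k)$, bounded by (H3), with
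\begin{equation}\label{eq:end}
(p^k(t_0),-p^k(t_1))-(\vartheta^k,\nu^k)-\lambda_ka^k\in\N_C(y^k).
\end{equation}

\emph{The extraction.} Since $|\dot p^k|,|w^k|\le\rho$ and $\rho$ is integrable, the sequence
\[
(\lambda_k,a^k,p^k(t_0),\dot p^k,w^k)
\]
is bounded in the Hilbert space $\R^{1+3n}\times L^2(\dif t/\rho;\R^{2n+m})$. Pass to a subsequence along which it converges weakly, to $(\lambda,a,p_0,v,w)$ say, and $u^k\to\bar u$ a.e. Taking inner products with $\rho\phi$, for bounded measurable $\phi$, shows that $(v,w)$ is integrable and $(\dot p^k,w^k)\rightharpoonup(v,w)$. Hence
\[
p^k(t)\to p(t):=p_0+\int_{t_0}^tv(s)\dif s\quad\text{for every }t.
\]
The convergence is uniform, because $|\dot p^k|\le\rho$ makes the $p^k$ equicontinuous. Thus $\lambda+\|p\|_\infty=1$. The graphs of $\partial\ell$ and $\N_C$ are closed, so \eqref{eq:end} yields \eqref{eq:trans}.

By \eqref{eq:split}, $h^k\rightharpoonup h:=(-\dot p,0)-w$. AWMP-regularity gives $h\in\K_\delta(\bar z,0)$. In other words, there are integrable $q,r,\zeta$ that satisfy \eqref{eq:sign} and
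\begin{equation}\label{eq:limit}
(-\dot p,\zeta)=w+\sum_iq_i\nabla_zb_i(t,\bar z)+\sum_jr_j\nabla_zg_j(t,\bar z).
\end{equation}

\emph{The inequality in the limit.} Fix $d\in\mathbb Q^{n+m}$. For $k\ge N$, the function $w^k\cdot d$ is at most the integrable function $\sup_{j\ge N}w^j\cdot d$. Integrating over arbitrary measurable sets shows that the weak limit $w\cdot d$ obeys the same bound a.e. Let $N\to\infty$, and put $F_t=p(t)\cdot f(t,\cdot)$. By \eqref{eq:ineq}, subadditivity and upper semicontinuity, for almost every $t$,
\begin{align*}
w(t)\cdot d&\le\limsup_{k\to\infty}w^k(t)\cdot d\\
&\le\limsup_{k\to\infty}\Big[F_t^\circ(z^k(t);d)+k_f(t)\,|p^k(t)-p(t)|\,|d|\Big]\le F_t^\circ(\bar z(t);d).
\end{align*}
Outside one null set, $w(t)\cdot d\le F_t^\circ(\bar z(t);d)$ therefore holds for all rational $d$, and by continuity for all $d$. Adding the $C^1$ terms in \eqref{eq:limit} and applying \eqref{eq:clarke} gives \eqref{eq:adj}.
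\end{proof}

\begin{theorem}[{\cite[Theorem 3.7]{MO26}}]
Under (H1)--(H9), an AWMP-regular weak local minimizer of (P) is an extremal.
\end{theorem}

\begin{proof}
Here (H8) and (H9) refer to the AWMP sequence supplied by Theorem~\ref{thm:awmp}. Apply Theorem~\ref{thm:main} to that sequence.
\end{proof}

The following remark and example serve only to justify the conventions of Section~\ref{sec:prel}.

\begin{remark}\label{rem:radius}
Theorem~\ref{thm:main} remains true if regularity holds with another radius $\delta'$, or if $z^k(t)$ leaves $\Omega_\delta(t)$, provided the third convention is kept. Let $E_k$ be the set where $|u^k-\bar u|>\frac12\min\{\delta,\delta'\}$; its measure tends to zero. When invoking regularity, replace $u^k$ by $\bar u$ and $q^k,r^k,\zeta^k,\theta^k,h^k$ by zero on $E_k$. The weak limit $h$ is unchanged, because the $h^k$ have an integrable majorant. Since normal cones are local, the modified sequence satisfies \eqref{eq:reg} with radius $\delta'$ for large $k$.
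\end{remark}

\begin{example}\label{ex:boundary}
On $[0,1]$, with $n=m=1$, take $b\equiv0$, $g\equiv-1$, $U\equiv\R$, $C=\R^2$, $\bar z=0$, $\delta=1$ and
\[
\ell(x_0,x_1)=-x_1,\qquad f(t,x,u)=-t^{-1}\max\{0,\min\{x,u-1\}\}.
\]
As $f$ vanishes on $\Omega_1(t)$, (H1)--(H7) hold if the third convention is ignored. The process $\bar z$ is AWMP-regular, because each $h^k$ in \eqref{eq:reg} is supported on $\{|u^k|=1\}$, whose measure tends to zero. It is not an extremal, because \eqref{eq:adj} and \eqref{eq:trans} give $\dot p=0$, $p(0)=0$ and $p(1)=\lambda$.

Now let $x^k=0$, let $u^k$ be the indicator function of $[k^{-2},k^{-1}]$, and set
\[
\lambda_k=\tfrac12,\qquad p^k(t)=\tfrac12\min\{1,\max\{kt,1/k\}\},\qquad q^k=r^k=\zeta^k=0.
\]
On $(k^{-2},k^{-1})$ we have $(-\dot p^k,0)=(-p^k/t,0)$. This is the gradient of $p^kf(t,\cdot)$ on $\{0<x<u-1\}$, hence a limiting subgradient at $z^k(t)=(0,1)$. So (i)--(v), (H8) and (H9) hold, the only nonzero error being $\vartheta^k=1/(2k)$. Thus \cite[Theorem 3.6]{MO26} would be false without the third convention.
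\end{example}

We turn to minimality, which is formulated in~\cite{MO26} through the following property.
\begin{itemize}
\item[(R)] If $\bar z$ is an asymptotic extremal along a sequence with $\lambda_k\to\lambda$ and $p^k\to p\in W^{1,1}_n$ uniformly, then $\bar z$ is an extremal with multipliers $(\lambda,p)$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.9]{MO26}}]\label{thm:weakest}
Let $\bar z\in W^{1,1}_n\times L^1_m$ satisfy the constraints of (P) other than the differential equation, and let $b,g,U,C$ satisfy (H2)--(H5). If (R) holds for every choice of continuously differentiable $\ell$ and $f(t,\cdot)$, then $\bar z$ is AWMP-regular.
\end{theorem}

\begin{proof}
Take a sequence as in \eqref{eq:reg}, and let $q^k,r^k,\zeta^k$ represent $h^k$ as in \eqref{eq:h} and \eqref{eq:side}. Fix a unit vector $e\in\R^n$ and set
\[
\ell(x_0,x_1)=e\cdot(x_0-x_1),\qquad f(t,z)=\dot{\bar x}(t)-2\big[h(t)\cdot(z-\bar z(t))\big]e.
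\]
Then $\bar z$ is feasible, and (H1) holds with $k_f=2|h|$. Choose $\lambda_k=1/2$ and $p^k\equiv e/2$, so that $\nabla_z(p^k\cdot f)=-h$. Conditions (i), (iii) and (iv) hold by construction, (v) holds with zero error, and (ii) holds with $(\varepsilon^k,\eta^k)=h-h^k\rightharpoonup0$.

By (R), $\bar z$ is an extremal with multipliers $(1/2,e/2)$. For these multipliers, \eqref{eq:adj} is exactly \eqref{eq:h} at $\bar z$, and \eqref{eq:sign} is \eqref{eq:side} at $(\bar z,0)$. Hence $h\in\K_\delta(\bar z,0)$.
\end{proof}

In the test problem of~\cite{MO26}, the dynamics are linear in $z$ and need not admit $\bar z$ as a solution. Centring them at $\bar z$, as above, provides the feasibility that Definition~\ref{def:awmp} requires.

\section{Conclusions}\label{sec:concl}

Under AWMP-regularity, the passage from the asymptotic to the classical weak maximum principle comes down to one weak limit in a Hilbert space and the scalar inequality \eqref{eq:ineq}. The argument covers nonsmooth $f$ and $\ell$, and it does not use (H6), (H7) or the integrable Lipschitz bound in (H5). For minimality, it is enough to assume (R) for one linear cost, affine dynamics of rank at most one, and constant $(\lambda_k,p^k)$. The sufficient criteria for AWMP-regularity in \cite[Section 4]{MO26} are separate results and have not been considered here.

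\end{document}
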